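# THE COST OF THE PREDICTION STEP IN PPA BASED PREDICTION-CORRECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** *He, Jiang, Qian and Xu studied two prediction-correction methods for monotone variational inequalities, PPA-PC1 and PPA-PC2, and judged the second more efficient because its inexactness restriction appears weaker. We count the operator evaluations needed to satisfy each restriction, for a given proximal parameter and fixed tolerances. For deterministic procedures, in the worst case over all dimensions, the ranking is the opposite one. Let $K$ be the Hölder constant of order $p$, normalized at the scale of the proximal step. A predictor for PPA-PC1 costs $\Theta(K^{2/(1+p)})$ evaluations. A predictor for PPA-PC2 costs $\Theta(K\ln K)$ if $p=1$ and $\Theta(K^{2/(p(1+p))})$ if $0<p<1$. For Lipschitz operators whose normalized oscillation is bounded by a sufficiently large constant, the gap is exponential: $O(\ln^3K)$ against $\Theta(K\ln K)$. Finally, on a class of strongly monotone Hölder problems with unit proximal parameter, PPA-PC1 can be implemented with optimal total cost and PPA-PC2 cannot.*

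**Key words** *Monotone variational inequality, proximal point algorithm, prediction-correction method, oracle complexity.*

**AMS(2000) subject classifications** 90C25, 90C33, 90C60

## 1 Introduction

Let $\Omega\subset R^n$ be nonempty, closed and convex, and let $F$ be continuous and monotone on $\Omega$. We consider the problem of finding $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad (x-u^*)^TF(u^*)\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$

From a point $u\in\Omega$, the proximal point algorithm (PPA) [13] with parameter $\beta>0$ moves to the solution $\hat u$ of $\mathrm{VI}(\Omega,F_u)$, where

$$F_u(x)=x-u+\beta F(x).$$

He, Jiang, Qian and Xu [5] replace $\hat u$ by an approximation $v\in\Omega$. With

$$\tilde v=P_\Omega[u-\beta F(v)],\qquad \zeta=v-\tilde v,\qquad \xi=\beta[F(\tilde v)-F(v)], \tag{1.2}$$

their two methods take the next iterate to be

$$\text{(PPA-PC1)}\quad u^+=P_\Omega[u-\alpha\beta F(v)],\qquad\qquad \text{(PPA-PC2)}\quad u^+=P_\Omega[u-\alpha\beta F(\tilde v)].$$

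Given tolerances $0<\nu<1\le\mu$, the first method accepts $v$ when

$$\zeta^TF_u(v)-\tfrac12\|\zeta\|^2\le\tfrac\nu2\big(\|u-v\|^2+\|u-\tilde v\|^2\big), \tag{R1}$$

and the second accepts $v$ when

$$|(u-\tilde v)^T\xi|\le\nu\|u-\tilde v\|^2\quad\text{and}\quad\|\xi\|\le\mu\|u-\tilde v\|. \tag{R2}$$

The step length is $\alpha=\gamma\alpha^*$, where $\gamma\in[1,2)$ and $\alpha^*$ maximizes a quadratic profit function. By [5, (3.18) and (4.21)], every solution $u^*$ then satisfies

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-c_0\begin{cases}\|u-v\|^2&\text{for PPA-PC1},\\ \|u-\tilde v\|^2&\text{for PPA-PC2},\end{cases} \tag{1.3}$$

where $c_0>0$ depends only on $\gamma,\nu,\mu$.

In [5] PPA-PC2 is judged the more efficient method, for two reasons. First, (R1) can force $\|\zeta\|$ to be quadratically small in the length of the step, whereas for Lipschitz $F$ a small linear bound suffices for (R2). Second, if $F$ is affine with skew-symmetric linear part, then $v=u$ satisfies (R2) for large enough $\mu$. These observations concern which points are accepted. They leave open how hard it is to find an accepted point. We ask:

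- (A) How many evaluations of $F$ are necessary and sufficient to satisfy (R1)?
- (B) How many are necessary and sufficient to satisfy (R2)?
- (C) Does the difference affect the total cost of solving (1.1)?

To make these questions precise, let $\rho=\|u-\hat u\|>0$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. An instance $(\Omega,F,u,\beta)$ belongs to the class $\mathcal C(\omega)$ if (1.1) has a solution and

$$\beta\|F(x)-F(x')\|\le\rho\,\omega(\|x-x'\|/\rho),\qquad\forall x,x'\in\Omega. \tag{1.4}$$

If $F$ is Hölder continuous of order $p$ with constant $H$, then (1.4) holds with $\omega(t)=Kt^p$ and $K=\beta H\rho^{p-1}$. When $p<1$ and $\beta$ is bounded away from zero, as it is in [5], this $K$ tends to infinity as the iterates approach a solution.

A *procedure* knows $\Omega,u,\beta$, evaluates $F$ at points of $\Omega$ chosen adaptively and deterministically, and returns some $v\in\Omega$. Let $N_1(\omega)$ be the least number of evaluations with which a procedure can guarantee (R1) on $\mathcal C(\omega)$ in every dimension. Define $N_2(\omega)$ in the same way for (R2). We prove the following orders of growth as $K\to\infty$, where $q=2/(1+p)$.

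| $\omega(t)$ | $N_1(\omega)$ | $N_2(\omega)$ |
|---|---|---|
| $Kt$ | $\Theta(K)$ | $\Theta(K\ln K)$ |
| $Kt^p$, $0<p<1$ | $\Theta(K^q)$ | $\Theta(K^{q/p})$ |
| $\min\{Kt,B\}$, fixed $B>B_0$ | $O(\ln^3K)$ | $\Theta(K\ln K)$ |

Here

$$B_0=9+9(1+\mu)\sqrt{2/(1-\nu)}. \tag{1.5}$$

The upper bounds hold for every $\Omega$, and the lower bounds hold already for $\Omega=R^n$.

Restriction (R1) relaxes a criterion of Solodov and Svaiter [15]. Later comparisons of contraction methods [6,7] concern the direction and length of the correction. For Lipschitz operators, the bound $N_1=O(K)$ follows from the residual estimates for anchored methods [2,16]; a relative residual condition is also met without logarithmic loss in [17, Section 3.3]. Our upper bounds combine extragradient steps [8,10] with the recursive regularization of [1,4,9]. Our lower bounds use the resisting oracle of [3,11] and a bounded nonlinear version of the shift operator used in [12]. The main new results are the lower bounds for (R2) and the resulting separation. We know of no earlier lower bound that distinguishes the two restrictions.

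Section 2 develops an inner procedure and a hard operator common to both methods. Sections 3 and 4 answer (A) and (B). Section 5 answers (C) and returns to the skew-symmetric case.

Throughout, $0<p\le1$ and $q=2/(1+p)$. Implied constants may depend on $p,\nu,\mu,\gamma,B$, but not on $K$, $\Omega$ or the dimension.

## 2 Preliminaries

### 2.1 Residuals and the two restrictions

Let $\mathcal N_\Omega(v)$ be the normal cone of $\Omega$ at $v$. We call any $w\in F_u(v)+\mathcal N_\Omega(v)$ a *residual at $v$*. By (1.2), $\xi$ is a residual at $\tilde v$. Estimates of the following kind go back to [15].

**Lemma 2.1** Let $w$ be a residual at $v\in\Omega$. Then

$$\|v-\hat u\|\le\|w\|,\qquad\|\zeta\|^2\le\zeta^TF_u(v)\le\zeta^Tw. \tag{2.1}$$

Moreover, for an instance in $\mathcal C(\omega)$ the following statements hold.

(i) The test

$$\|w\|\le\nu\|u-v\| \tag{2.2}$$

implies (R1) and $\rho\le2\|u-v\|$. It is passed if $\|w\|\le\nu\rho/2$.

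(ii) The test

$$\|\xi\|\le\nu\|u-\tilde v\| \tag{2.3}$$

implies (R2) and $\rho\le2\|u-\tilde v\|$. It is passed if $\|w\|\le\delta\rho$, where $\delta\le1/4$ and $\omega(\delta)\le\nu/2$.

**Proof** The operator $F_u+\mathcal N_\Omega$ is strongly monotone with constant $1$ and has the zero $\hat u$. This gives the first inequality in (2.1). The second is the projection inequality for $\tilde v=P_\Omega[v-F_u(v)]$, tested at $v$. The third follows from $(\tilde v-v)^T(w-F_u(v))\le0$. In particular $\|\zeta\|\le\|w\|$.

By (2.1), the left side of (R1) is at most $\frac12\|w\|^2$, and $\big|\|u-v\|-\rho\big|\le\|w\|$. This proves (i).

Test (2.3) clearly implies (R2), and $\|\tilde v-\hat u\|\le\|\xi\|$ gives $\rho\le2\|u-\tilde v\|$. Under the last hypothesis of (ii),

$$\|u-\tilde v\|\ge\rho-2\|w\|\ge\rho/2,\qquad\|\xi\|\le\rho\,\omega(\delta)\le\nu\rho/2.\qquad\square$$

### 2.2 A common inner procedure

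In this subsection we normalize $\beta=\rho=1$, replacing $\Omega$, $u$, $F$ by $\Omega/\rho$, $u/\rho$, $\beta F(\rho\,\cdot)/\rho$. The iterations below commute with this change of scale, so running them does not require knowledge of $\rho$.

**Lemma 2.2** Let the instance belong to $\mathcal C(\omega)$. Let $\sigma,\eta>0$ and $c\in R^n$, and let $z$ solve $\mathrm{VI}(\Omega,F+\sigma(\cdot-c))$. Let $T$ be a positive integer with

$$\omega\big(\eta/\sqrt{2T}\big)\le\sigma\eta\sqrt{T/2}. \tag{2.4}$$

Starting from a point of $\Omega$ within $4\eta$ of $z$, perform $5T$ steps $x\mapsto x^+$ of

$$\bar x=P_\Omega\Big[\frac{Tx+c-F(x)/\sigma}{T+1}\Big],\qquad x^+=P_\Omega\Big[\frac{Tx+c-F(\bar x)/\sigma}{T+1}\Big].$$

Then the final point is within $\eta$ of $z$.

**Proof** Put $L=\sigma T$ and $a=\eta/\sqrt{2T}$. Condition (2.4) says that $\omega(a)\le La$. Hence $\omega(t)\le L\max\{t,a\}$ for all $t$. The definitions of $\bar x$, $x^+$ and $z$ give

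$$\begin{aligned}
(x^+-\bar x)^T[F(x)+\sigma(\bar x-c)+L(\bar x-x)]&\ge0,\\
(z-x^+)^T[F(\bar x)+\sigma(x^+-c)+L(x^+-x)]&\ge0,\\
(\bar x-z)^T[F(z)+\sigma(z-c)]&\ge0.
\end{aligned}$$

Consider twice the sum. The terms containing $\sigma$ add up to

$$-\sigma\big(\|x^+-\bar x\|^2+\|x^+-z\|^2+\|\bar x-z\|^2\big),$$

and those containing $L$ add up to

$$L\big(\|x-z\|^2-\|x^+-z\|^2-\|x-\bar x\|^2-\|x^+-\bar x\|^2\big).$$

By monotonicity, the remaining terms add up to at most

$$2(x^+-\bar x)^T[F(x)-F(\bar x)]\le L\|x^+-\bar x\|^2+L\big(\|x-\bar x\|^2+a^2\big).$$

Therefore

$$\|x^+-z\|^2\le\frac T{T+1}\big(\|x-z\|^2+a^2\big).$$

After $5T$ steps the squared distance is at most $2^{-5}\cdot16\eta^2+Ta^2=\eta^2$. $\square$

A point close to $\hat u$ may still have only large residuals. To reduce the residual we double the regularization repeatedly. Choose $\delta_0,\dots,\delta_J\in(0,1]$ with $\delta_{j+1}\ge\delta_j/2$, and put $\eta_j=2^{-j}\delta_j$.

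**Step 1.** Let $I$ be the largest integer with $4^I\delta_0\le1$. Starting from $u$, apply Lemma 2.2 successively with $\sigma=1$, $c=c_0:=u$ and $\eta=4^I\delta_0,\dots,4\delta_0,\delta_0$. Call the result $x_0$.

**Step 2.** For $j=1,\dots,J$, put $c_j=(c_{j-1}+x_{j-1})/2$. Starting from $x_{j-1}$, apply Lemma 2.2 with $\sigma=2^j$, $c=c_j$ and $\eta=\eta_j$. Call the result $x_j$.

**Step 3.** Return

$$v=P_\Omega[c_J-2^{-J}F(x_J)],\qquad w=F_u(v)+2^J(c_J-v)-F(x_J).$$

The vector $w$ is a residual at $v$, whichever integers $T$ have been used.

**Proposition 2.1** Let the instance belong to $\mathcal C(\omega)$. If (2.4) holds in every call and $\omega(\eta_J)\le\delta_J$, then $\|w\|\le4\sum_{j=0}^J\delta_j$.

**Proof** Let $G_j=F+2^j(\cdot-c_j)$, and let $z_j$ solve $\mathrm{VI}(\Omega,G_j)$. Then $z_0=\hat u$ and $G_{j+1}=G_j+2^j(\cdot-x_j)$. Adding the variational inequalities for $z_j$ and $z_{j+1}$ gives $(z_{j+1}-x_j)^T(z_j-z_{j+1})\ge0$. Thus

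$$\|z_{j+1}-x_j\|^2+\|z_{j+1}-z_j\|^2\le\|x_j-z_j\|^2. \tag{2.5}$$

Step 1 yields $\|x_0-z_0\|\le\eta_0$. Since $\eta_j\le4\eta_{j+1}$, induction using (2.5) and Lemma 2.2 gives $\|x_j-z_j\|\le\eta_j$ for all $j$.

From $z_J=P_\Omega[c_J-2^{-J}F(z_J)]$ we obtain $\|v-z_J\|\le2^{-J}\omega(\eta_J)\le\eta_J$. Hence $\|F(v)-F(x_J)\|\le2\delta_J$. Also $\|v-x_j\|\le\sum_{i=j}^J\eta_i$ for $j<J$, by (2.5). Finally,

$$w=F(v)-F(x_J)-\sum_{j<J}2^j(v-x_j),$$

so $\|w\|\le2\delta_J+\sum_{i=0}^J2^{i+1}\eta_i\le4\sum_{i=0}^J\delta_i$. $\square$

**Proposition 2.2** Let $K\ge1$ and $0<\delta<1$. The parameters of Steps 1–3 can be chosen, depending only on $K,p,\delta$, so that the number of evaluations is

$$O\big((K\delta^{p-1})^q\big)\quad\text{if }p<1,\qquad O\big(K\ln(2/\delta)\big)\quad\text{if }p=1,$$

and $\|w\|\le\delta\rho$ on every class $\mathcal C(\omega)$ with $\omega(t)\le Kt^p$ for $0\le t\le1$.

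**Proof** In every call $\eta\le1$, so (2.4) holds with $T=\lceil2(K\eta^{p-1}/\sigma)^q\rceil$. Take

$$\delta_0=\tfrac14(1-2^{-p/2})\delta,\qquad\delta_j=2^{-jp/2}\delta_0,\qquad A=(K\delta_0^{p-1})^q.$$

Then $4\sum_j\delta_j\le\delta$ and

$$(K\eta_j^p/\delta_j)^q=(K\eta_j^{p-1}/2^j)^q=A\,2^{-jp}.$$

Let $J\ge0$ be the least integer with $A2^{-Jp}\le1$. Then Proposition 2.1 applies, and Step 2 costs $O(A+J)=O(A)$ evaluations. In Step 1 the call with $\eta=4^i\delta_0$ costs $O(A\,4^{-i(1-p)q})$. These costs add up to $O(A)$ if $p<1$ and to $O(K(I+1))$ if $p=1$. $\square$

### 2.3 A common hard operator

We say that $x\in R^d$ *vanishes from $j$ on* if $x_j=\dots=x_d=0$, where $1\le j\le d$. A map $G:R^d\to R^d$ is a *chain* if $G_i(x)=0$ for all $i>j$ whenever $x$ vanishes from $j$ on. The following argument is standard [3,11].

**Lemma 2.3** Let $G$ be a chain and $N<d$. Consider a deterministic procedure that makes $N$ evaluations of $X\mapsto UG(U^TX)$ and returns a point $X\in R^{2d}$. There is a $2d\times d$ matrix $U$ with orthonormal columns for which $U^TX$ vanishes from $N+1$ on.

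**Proof** Let $X^1,\dots,X^N$ be the queries and $X^{N+1}$ the output. Once $X^j$ is announced, choose the unit column $U_j$ orthogonal to $X^1,\dots,X^j$ and to the earlier columns. Choose the remaining columns orthogonal to all $N+1$ points and to the earlier columns. Then $U^TX^j$ vanishes from $j$ on. The answer to query $j$ therefore involves only $U_1,\dots,U_j$, so the construction is consistent. $\square$

We need a monotone chain that is both Lipschitz continuous and bounded, uniformly in $d$. It is obtained from the running minimum, as in the Skorokhod reflection map [14]. Fix $a>0$. For $x\in R^d$ put

$$\theta=\max\{0,-\min_ix_i\},\qquad m_0=a-\theta,\qquad m_i=\min\{m_{i-1},x_i\},\qquad y_i(x)=m_{i-1}-m_i. \tag{2.6}$$

**Lemma 2.4** The map $y$ has the following properties.

(i) $y\ge0$, $\sum_iy_i\le a$, and $x^Ty\le a(a-\theta)$. If $y_i>0$, then $x_i=m_i$.

(ii) If $x$ vanishes from $j$ on, then $m_j=-\theta$ and $\sum_{i\le j}y_i=a$. In particular $y$ is a chain.

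(iii) The map $-y$ is monotone, and $\|y(x)-y(x')\|\le2\min\{\|x-x'\|,a\}$.

**Proof** Put $Y_i=\sum_{l\le i}y_l=a-\theta-m_i$. We have $m_d\ge-\theta$, with equality if $\min_ix_i\le0$. Thus $Y_d\le a$, with equality if $\theta>0$. By (2.6), $y\ge0$, and $y_i>0$ implies $x_i=m_i\le a-\theta$. This proves (i). In (ii) we have $\min_{i\le j}x_i=-\theta$, so $m_j=-\theta$ and $Y_j=a$.

For (iii), write $x_i=a-\theta-Y_i+s_i$, where $s_i\ge0$ and $s_iy_i=0$. With primes for the quantities at $x'$,

$$(y'-y)^T(x-x')=(\theta-\theta')(Y_d-Y_d')+\sum_i(y_i-y_i')(Y_i-Y_i')+y^Ts'+y'^Ts.$$

The first term is nonnegative, because $\theta>\theta'$ implies $Y_d=a\ge Y_d'$, and symmetrically. The sum equals $\frac12\|y-y'\|^2+\frac12(Y_d-Y_d')^2$. Hence

$$(y'-y)^T(x-x')\ge\tfrac12\|y-y'\|^2.$$

Together with $\|y\|\le a$, this gives (iii). $\square$

By concavity of $\omega$, if $L>0$ and $6La\le\omega(a)$, then

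$$L\|y(x)-y(x')\|\le\tfrac13\omega(\|x-x'\|). \tag{2.7}$$

For $\omega(t)=Kt^p$ and a length $\tau>0$, we shall use

$$L=\big(K(3\tau)^{p-1}/6\big)^q,\qquad a=3\tau/\sqrt L. \tag{2.8}$$

These values satisfy $6La=\omega(a)$ and $La^2=9\tau^2$.

## 3 Prediction Cost of Method PPA-PC1

By Lemma 2.1, PPA-PC1 needs only a residual that is a fixed fraction of $\rho$. We show that the procedure of Section 2.2 meets this need at optimal cost on the Hölder classes.

**Theorem 3.1** For $\omega(t)=Kt^p$ we have $N_1(\omega)=\Theta(K^q)$ as $K\to\infty$. Moreover, if $K\ge1$ and $\omega(t)\le Kt^p$ on $[0,1]$, then test (2.2) can be passed on $\mathcal C(\omega)$ with $O(K^q)$ evaluations, without knowledge of $K$ or $\rho$.

**Proof** Apply Proposition 2.2 with $\delta=\nu/2$ and the trial constants $1,2,4,\dots$ in place of $K$, and stop when (2.2) holds. By Lemma 2.1(i), this happens no later than the first trial constant that is at least $K$. The costs add up to $O(K^q)$.

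For the lower bound, take $\tau=1$ in (2.8), so that $L=\Theta(K^q)$, and let $K$ be so large that $L\ge1$. Consider

$$\Omega=R^{2d},\qquad u=0,\qquad\beta=1,\qquad F(X)=-LUy(U^TX). \tag{3.1}$$

This operator is monotone and vanishes at $U(a,\dots,a)^T$. The proximal point is $U\hat x$ with $\hat x_i=a(1+1/L)^{-i}$, because $Ly(\hat x)=\hat x$. Also

$$\lim_{d\to\infty}\sum_{i=j}^d\hat x_i^2=\frac{9L}{2L+1}\Big(1+\frac1L\Big)^{2-2j}. \tag{3.2}$$

Thus $1\le\rho\le3$ for large $d$. Concavity gives $\rho\,\omega(t/\rho)\ge\omega(t)$ whenever $\rho\ge1$. By (2.7), the instance belongs to $\mathcal C(\omega)$.

Let a procedure use $N$ evaluations, and take $d>N$. By Lemma 2.3 we may assume that $x=U^Tv$ vanishes from $j=N+1$ on. For (3.1), restriction (R1) reads

$$\|v+F(v)\|^2\le\nu\big(\|v\|^2+\|F(v)\|^2\big).$$

With Lemma 2.4 it implies

$$(1-\nu)\frac{L^2a^2}j\le(1-\nu)\|F(v)\|^2\le-2v^TF(v)=2Lx^Ty(x)\le2La^2.$$

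Hence $N+1\ge(1-\nu)L/2$. $\square$

When the oscillation of $F$ is bounded, its Lipschitz constant has little influence on the cost.

**Theorem 3.2** For $\omega(t)=\min\{Kt,B\}$ with fixed $B>0$, we have $N_1(\omega)=O(\ln^3K)$ as $K\to\infty$.

**Proof** Take $J=\lceil\log_2K\rceil$ and $\delta_j=\nu/(8(J+1))$ for all $j$. Then $\omega(\eta_J)\le K2^{-J}\delta_J\le\delta_J$. Every call of Lemma 2.2 has $\sigma\eta\ge\delta_0$, so (2.4) holds with $T=\lceil2B^2/\delta_0^2\rceil=O(J^2)$. There are $O(J)$ calls. Proposition 2.1 gives $\|w\|\le\nu\rho/2$, and Lemma 2.1(i) gives (R1). $\square$

**Remark 3.1** Neither upper bound depends on $\|F(u^*)\|$. The quadratic accuracy requirement in [5, (5.7)] arises when $\zeta$ is nearly parallel to a large vector $F_u(v)$. At a point with a small residual, (2.1) gives $\zeta^TF_u(v)\le\|w\|^2$ however large $F_u(v)$ is. An inner procedure can therefore avoid that situation.

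## 4 Prediction Cost of Method PPA-PC2

Restriction (R2) asks for a small residual at $\tilde v$, a point that the procedure controls only through $F(v)$. We exploit this by adding to the chain a penalty that is inactive on the coordinates not yet discovered. Until many coordinates are known, every choice of $v$ sends $\tilde v$ to a region where the penalty is large.

Let $\omega$ be a modulus with $\omega(1)\ge3$, and let $L,a>0$ satisfy $6La\le\omega(a)$. Put $b_i=a(1+2/L)^{-i}$, so that

$$b_0=a,\qquad L(b_{i-1}-b_i)=2b_i. \tag{4.1}$$

For $x\in R^d$ define

$$h_i(x)=\max\{x_i-b_i,0\},\qquad W(x)=\frac{\omega(\|h(x)\|)}{9\|h(x)\|}\,h(x),\qquad G(x)=W(x)-Ly(x),$$

with $W(x)=0$ when $h(x)=0$. The instance is

$$\Omega=R\times R^{2d},\quad u=(2,0),\quad\beta=1,\quad F(s,X)=\big(f(s),\ \lambda X+UG(U^TX)\big). \tag{4.2}$$

We use two versions. In this section $\lambda=0$ and $f(s)=P_{[0,1]}(s)$. In Section 5 we take $\lambda=1$ and $f(s)=s$.

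**Lemma 4.1** The map $G$ is a monotone chain, and $\|G(x)-G(x')\|\le\frac23\omega(\|x-x'\|)$. For $\lambda=0$, instance (4.2) belongs to $\mathcal C(\omega)$.

**Proof** The map $W$ is the gradient of the convex function $\frac19\int_0^{\|h(x)\|}\omega(t)\,dt$, and $W_i(x)=0$ when $x_i=0$. Thus $G$ is a monotone chain.

Write $h=h(x)$, $h'=h(x')$ and $t=\|h-h'\|\le\|x-x'\|$. Suppose that $\|h\|\ge\|h'\|>0$. The unit vectors along $h$ and $h'$ differ by at most $\min\{2,t/\|h'\|\}$. Concavity of $\omega$ gives

$$9\|W(x)-W(x')\|\le\omega(\|h\|)-\omega(\|h'\|)+\omega(\|h'\|)\min\{2,t/\|h'\|\}\le3\omega(t).$$

The final bound is immediate if $h'=0$. Adding (2.7) gives the estimate for $G$.

Now let $\lambda=0$. Since $\min\{t,1\}\le\omega(t)/3$, the operator $F$ has modulus $\omega$. The first coordinate of $\hat u$ is $1$, so $\rho\ge1$ and (1.4) holds. By Lemma 2.4(i),

$$x^TG(x)\ge\tfrac19\|h(x)\|\,\omega(\|h(x)\|)+La(\theta-a). \tag{4.3}$$

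The right side tends to infinity with $\|x\|$. By Brouwer's theorem $G$ has a zero, and hence so does $F$. $\square$

The next proposition gives a lower bound on how far $\tilde v$ enters the penalized region, and two upper bounds imposed by (R2).

**Proposition 4.1** Consider either version of (4.2). Let $v=(s,X)$, $\tilde v=(\tilde s,\tilde X)$ and $\Delta=\|h(U^T\tilde X)\|$.

(i) If $U^TX$ vanishes from $j$ on, then

$$\Delta\ge La\,e^{-2j/L}/\sqrt j. \tag{4.4}$$

(ii) If $La^2\le1$ and the first inequality of (R2) holds, then $\Delta\,\omega(\Delta)\le18$.

(iii) If $La^2\le1$, $La\le1$ and (R2) holds, then $\omega(\Delta)\le B_0$.

**Proof** Put $x=U^TX$ and $\tilde x=U^T\tilde X$. Since $\tilde v=u-F(v)$,

$$\tilde x=Ly(x)-W(x)-\lambda x.$$

(i) Let $\theta,m_i,y_i$ be the quantities (2.6) at $x$. We have $m_0+\theta=b_0$ and $m_j+\theta=0<b_j$. Let $l$ be the largest index in $\{0,\dots,j\}$ with $m_l+\theta\ge b_l$. Then $l<j$.

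Consider an index $i$ with $l<i\le j$. If $y_i>0$, then $x_i=m_i<b_i$. Hence $W_i(x)=0$ and $\tilde x_i\ge Ly_i-b_i$, so that

$$h_i(\tilde x)\ge Ly_i-2b_i.$$

This inequality is trivial if $y_i=0$. Summing it and using (4.1), we obtain

$$\sum_{i=l+1}^jh_i(\tilde x)\ge L(m_l+\theta)-L(b_l-b_j)\ge Lb_j.$$

The Cauchy–Schwarz inequality and $b_j\ge ae^{-2j/L}$ give (4.4).

(ii) Put $r=u-\tilde v=F(v)$, so that $r+\xi=F(\tilde v)$. Both choices of $f$ satisfy $(2-\tilde s)f(\tilde s)\le1$. The first inequality of (R2) and (4.3) give

$$\begin{aligned}(1-\nu)\|r\|^2\le r^TF(\tilde v)&=(2-\tilde s)f(\tilde s)-\lambda\|\tilde X\|^2-\tilde x^TG(\tilde x)\\&\le2-\tfrac19\Delta\,\omega(\Delta).\end{aligned} \tag{4.5}$$

(iii) Since $\tilde x^TW(\tilde x)\ge0$ and $\|y(\tilde x)\|\le a$,

$$\|F(\tilde v)\|\ge\|\lambda\tilde x+W(\tilde x)\|-La\ge\tfrac19\omega(\Delta)-1.$$

On the other hand, (R2) and (4.5) give

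$$\|F(\tilde v)\|\le(1+\mu)\|r\|\le(1+\mu)\sqrt{2/(1-\nu)}.$$

The assertion follows from (1.5). $\square$

**Theorem 4.1** As $K\to\infty$, the following statements hold.

(i) If $\omega(t)=Kt$, or $\omega(t)=\min\{Kt,B\}$ with fixed $B>B_0$, then $N_2(\omega)=\Theta(K\ln K)$.

(ii) If $\omega(t)=Kt^p$ with $0<p<1$, then $N_2(\omega)=\Theta(K^{q/p})$.

Moreover, if $K\ge2$ and $\omega(t)\le Kt^p$ on $[0,1]$, then test (2.3) can be passed on $\mathcal C(\omega)$ within the corresponding upper bound, without knowledge of $K$ or $\rho$.

**Proof** For the trial constants $K'=1,2,4,\dots$, apply Proposition 2.2 with $K'$ and $\delta=(\nu/(4K'))^{1/p}$, and stop when (2.3) holds. By Lemma 2.1(ii), this happens no later than the first $K'\ge K$. The total cost is $O(K\ln K)$ if $p=1$ and $O(K^{q/p})$ if $p<1$.

For the lower bounds, suppose that $N$ evaluations guarantee (R2). Use (4.2) with $\lambda=0$ and $d>N$. By Lemma 2.3, there is a matrix $U$ for which (4.4) holds with $j=N+1$.

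In (i) it suffices to treat the smaller modulus $\min\{Kt,B\}$. For $K\ge B$, take $L=K/6$ and $a=1/K$. Proposition 4.1(iii) gives $\omega(\Delta)\le B_0<B$, and so $K\Delta\le B_0$. With (4.4) this yields

$$K\le6B_0\sqrt j\,e^{12j/K}.$$

If $j\le(K\ln K)/48$, the right side is at most $B_0K^{3/4}\sqrt{\ln K}$. This is impossible for large $K$.

In (ii) use (2.8) with $\tau=(2B_0/K)^{1/p}$. Then

$$L=\Theta(K^{q/p}),\qquad La^2=9\tau^2\to0,\qquad6La=2B_0\big(3/\sqrt L\big)^p\to0.$$

Thus Proposition 4.1(iii) applies for large $K$. If $j\le L/2$, then (4.4) gives $\Delta\ge a\sqrt L/3=\tau$. Hence $\omega(\Delta)\ge2B_0$, a contradiction. Therefore $N+1>L/2$. $\square$

The second inequality of (R2) was introduced in [5] for numerical stability. On the Hölder classes, a gap between the methods remains even if it is deleted.

**Theorem 4.2** Let $\omega(t)=Kt^p$. There is $c>0$ such that, for large $K$, every procedure guaranteeing the first inequality of (R2) on $\mathcal C(\omega)$ needs at least $cK\ln K$ evaluations if $p=1$, and at least $cK^{q^2}$ if $p<1$.

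**Proof** We argue as above, using Proposition 4.1(ii). If $p=1$, take $L=K/6$ and $a=L^{-1/2}$. Then

$$(L/j)e^{-4j/L}\le\Delta^2\le18/K,$$

which fails for $j\le(L\ln K)/8$ and large $K$.

If $p<1$, use (2.8) with $\tau=(19/K)^{1/(1+p)}$. Then $L=\Theta(K^{q^2})$ and $La^2\to0$. For $j\le L/2$ we would have $\Delta\ge\tau$ and $\Delta\,\omega(\Delta)\ge19$, a contradiction. $\square$

## 5 Comparison of the Two Methods

We first compare complete runs. An *implementation* of either method is a deterministic rule for finding predictors that satisfy its restriction. All evaluations of $F$ are counted, and information may be carried from one iteration to the next.

**Theorem 5.1** Let $0<p<1$. Consider the problems (1.1), in all dimensions, with

$$F(x)=x+E(x),\qquad E\text{ monotone on }\Omega,\qquad\|E(x)-E(x')\|\le\|x-x'\|^p,$$

and starting points $u^0\in\Omega$ with $\|u^0-u^*\|\le1$. Use $\beta=1$ and fixed $\gamma,\nu,\mu$. As $\varepsilon\to0$, the worst-case number of evaluations needed to reach $\|u^k-u^*\|\le\varepsilon$ is

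$$\Theta\big(\varepsilon^{-(1-p)q}\big)\quad\text{for the best implementation of PPA-PC1},$$

$$\Theta\big(\varepsilon^{-(1-p)q/p}\big)\quad\text{for the best implementation of PPA-PC2}.$$

No deterministic method based on evaluations of $F$ improves the first order of growth.

**Proof** Let $D_k=\|u^k-u^*\|$ and $\rho_k=\|u^k-\hat u^k\|$. Strong monotonicity gives

$$(u^k-\hat u^k)^T(\hat u^k-u^*)\ge\|\hat u^k-u^*\|^2,$$

and hence $D_k/2\le\rho_k\le D_k$. Use the procedures of Theorems 3.1 and 4.1. By Lemma 2.1 and (1.3),

$$D_{k+1}^2\le(1-c_0/16)D_k^2.$$

At iteration $k$, condition (1.4) holds with $\omega(t)=t+\rho_k^{p-1}t^p$, which is at most $2\rho_k^{p-1}t^p$ on $[0,1]$. The iteration therefore costs $O(D_k^{-(1-p)q})$ evaluations for PPA-PC1 and $O(D_k^{-(1-p)q/p})$ for PPA-PC2. Summing over the iterations with $D_k>\varepsilon$ gives both upper bounds.

For the lower bound on all deterministic methods, take $K=(2\varepsilon)^{p-1}$ and add the identity to the operator in (3.1). The solution of the resulting problem is $U\hat x$, and $\|\hat x\|\le3$. If $N+1\le L$, then by Lemma 2.3 and (3.2) we can choose $d$ and $U$ so that the output after $N$ evaluations is more than $1/2$ away from $U\hat x$. Here we used $3e^{-2}>1/4$. Replacing $F$ by $2\varepsilon F(\cdot/(2\varepsilon))$ gives, for small $\varepsilon$, a problem in the stated class on which the error exceeds $\varepsilon$. Finally, $L=\Theta(\varepsilon^{-(1-p)q})$.

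For PPA-PC2, take $K=\varepsilon^{p-1}$ and use (4.2) with $\lambda=1$ and the parameters of Theorem 4.1(ii). The solution is $(0,X^*)$, where $\|X^*\|^2\le La^2\le1$ by (4.3). Replace $F$ by $\varepsilon F(\cdot/\varepsilon)$ and start from $u^0=(2\varepsilon,0)$. By Lemma 4.1 this problem belongs to the class for small $\varepsilon$, and $2\varepsilon\le D_0\le3\varepsilon$. At least one iteration is therefore required. Proposition 4.1 covers $\lambda=1$, so the proof of Theorem 4.1(ii) shows that the first prediction needs more than $L/2-1$ evaluations in the worst case. Here $L=\Theta(\varepsilon^{-(1-p)q/p})$. $\square$

We now turn to affine operators with skew-symmetric linear part $M$. As observed in [5], the predictor $v=u$ satisfies (R2) if $\mu\ge\beta\|M\|$. This advantage depends on letting $\mu$ grow with $\beta\|M\|$.

**Proposition 5.1** Fix $\nu$ and $\mu$. Consider the solvable problems (1.1) in which $F$ is affine with skew-symmetric linear part $M$ and $\beta\|M\|\le K$. As $K\to\infty$, restriction (R1) can be met with $O(K)$ evaluations, whereas the worst-case cost of (R2) is $\Theta(K\ln K)$.

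**Proof** The upper bounds follow from Theorems 3.1 and 4.1. For the lower bound, let a procedure use $N$ evaluations and take an even $d>N$. Define the invertible skew-symmetric matrix $S$ by

$$(Sx)_i=\tfrac K4(x_{i+1}-x_{i-1}),\qquad x_0=x_{d+1}=0.$$

Let $e_1$ be the first unit vector. Then $G(x)=Sx-e_1$ is a chain. Take $\Omega=R^{2d}\times\{0\}\subset R^{4d}$, $u=0$, $\beta=1$ and

$$F(X,Y)=\big(UG(U^TX)-\tfrac K2Y,\ \tfrac K2X\big).$$

This problem is solvable, $\|M\|\le K$, and $0<\rho\le\|F(0)\|=1$.

For $v=(X,0)$ and $x=U^TX$, the vector $\zeta=(X+UG(x),0)$ is a residual at $v$. By (2.1), $\|u-\tilde v\|\le1+2\|\zeta\|$. The second block of $F$ gives $\|\xi\|\ge\frac K2\|\zeta\|$. For $K\ge8\mu$, restriction (R2) therefore implies

$$\|\zeta\|\le4\mu/K. \tag{5.1}$$

By Lemma 2.3 we may assume that $x$ vanishes from $j=N+1$ on. Define

$$g_0=0,\qquad g_1=1,\qquad g_{i+1}=g_{i-1}+4g_i/K\quad(1\le i<j),\qquad g_i=0\quad(i>j).$$

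Then $0\le g_i\le e^{4j/K}$, and the first $j-1$ components of $g-Sg$ vanish. Thus $g^T(x+G(x))=-1$, and $\|\zeta\|\ge e^{-4j/K}/\sqrt j$. For large $K$ this contradicts (5.1) unless $j>(K\ln K)/16$. $\square$

**Remark 5.1** The additional cost of PPA-PC2 comes from requiring $\tilde v$ and $\xi$ to have the form (1.2). The proof of [5, Proposition 4.1] uses only that $\xi$ is a residual at $\tilde v$. One may therefore use the correction and step length of PPA-PC2 with the pair $(v,w)$ of Theorem 3.1 in place of $(\tilde v,\xi)$. This modified method has the prediction cost of PPA-PC1.

**Remark 5.2** The comparison concerns large $K$. If $F$ is Lipschitz continuous and $\beta$ is so small that $K\le\nu$, then $v=u$ passes (2.3), and its image $\tilde v$ passes (2.2) with the residual $\xi$. Both predictions then cost a bounded number of evaluations.

## 6 Conclusion

For a given proximal parameter and fixed tolerances, we have determined the order of the deterministic, dimension-independent cost of both inexactness restrictions on the Lipschitz and Hölder classes. The restriction of PPA-PC2 costs more than that of PPA-PC1: by a logarithmic factor for Lipschitz operators, and by a power of $K$ for Hölder operators of order $p<1$. For Lipschitz operators with a sufficiently large fixed bound on the normalized oscillation, the gap is exponential. On the strongly monotone class of Theorem 5.1, only PPA-PC1 admits an implementation of optimal order.

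We have not determined the exact order in Theorem 3.2, nor whether the exponent $q^2$ in Theorem 4.2 is sharp. Our lower bounds do not cover randomized procedures or fixed dimension.
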